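\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\FI}{FI}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\poly}{poly}

\title{The Stochastic Complexity of Junction Trees\\ Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A decomposable family of itemsets defines a junction tree model in which likelihoods, marginals and conjugate Bayesian scores are easy to compute. The penalty term of refined MDL, the stochastic complexity, has been an exception, and Tatti and Heikinheimo replaced it by a heuristic formula. We prove that there is a constant $\varepsilon>0$ for which it is NP-hard to compute the stochastic complexity of a decomposable family of $d$ itemsets over binary attributes within additive error $\varepsilon d$. This holds although the input lists every itemset. We prove the same for the logarithm of the Fisher information integral, the constant term of Rissanen's large-sample estimate. Closed formulas approximate both quantities within $5d$, so the best polynomial-time error is of order $d$ unless $\mathrm{P}=\mathrm{NP}$. Under the Exponential Time Hypothesis, error $\varepsilon d$ requires time doubly exponential in the clique size. The proof builds a probabilistically checkable proof inside a junction tree of logarithmic width.
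\end{abstract}

\section{Introduction}

Junction trees make hard statistical problems local. Once the clique tables fit in memory, the maximum likelihood, the marginals and the hyper-Dirichlet score can be computed clique by clique~\cite{lauritzen,dawid}. Tatti and Heikinheimo~\cite{tatti} used this to select small families of itemsets and to answer frequency queries. One quantity did not decompose. Refined MDL charges a model its \emph{stochastic complexity}, the minimax regret of coding with that model~\cite{shtarkov,rissanen}. They noted that no exact or approximate closed form was known for junction trees, and proposed to add the complexities of the cliques and subtract those of the separators.

We determine, up to a constant factor, how accurate any efficient replacement can be in the worst case. The answer is a constant error per itemset, unless $\mathrm{P}=\mathrm{NP}$.

A small example shows what goes wrong. Take four transactions, a clique $abc$, and many further attributes, each joined to one pair from the clique, with equally many for each pair. Such an attribute multiplies the normalizing sum by $16$ if the four transactions differ on its pair, and by at most $10$ otherwise. All three pairs can separate the transactions at once: let $c=a+b \bmod 2$. For a clique $abce$ this fails, because four transactions have only three balanced partitions. So the average price of an added attribute tends to $\log 16$ in the first family and to a smaller number in the second. A formula that adds cliques and subtracts separators charges the same price in both.

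The stochastic complexity thus contains a design problem, and we show that this problem is hard even to approximate. There are three obstacles. First, a clique of size $w$ contains $2^w$ itemsets, so a polynomial reduction can only use cliques of logarithmic size, and an assignment must be stored across the transactions. Second, the model treats all transactions alike, so it cannot point to the one that stores a given variable. Third, the design problem seems to vanish for large samples, where every clique table can be nearly uniform. We overcome the first two with a proof system that is invariant under translations. For the third, we use the singularities of Jeffreys' prior to make attributes nearly deterministic.

Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:results} states the results. Sections~\ref{sec:encode} and~\ref{sec:lengths} describe the reduction. Earlier work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:concl}. The Appendix contains the proofs.

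\section{Preliminaries and Notations}
\label{sec:prel}

Attributes are binary and logarithms are natural. To \emph{attach} a new attribute $v$ to an itemset $P_v$ of a downward closed family is to add all sets $T\cup\{v\}$ with $T\subseteq P_v$. A family $\G$ is \emph{decomposable}, that is, its maximal itemsets (cliques) form a junction tree, exactly when it can be built from $\{\emptyset\}$ by attachments~\cite{lauritzen}. We call $P_v$ the \emph{parents} of $v$ and write $q_v=2^{|P_v|}$. A \emph{leaf} is an attribute that is not a parent. The number of nonempty itemsets is $d=\sum_v q_v$, and $w$ is the size of the largest one. Algorithms receive $\G$ as a list of all its itemsets.

The model of $\G$ has $d$ parameters $\theta_{v,u}=p(v=1\mid P_v=u)$. Its stochastic complexity for $N$ transactions is
\[
\SC(\G,N)=\log\sum_{D}\max_\theta p_\theta(D),
\]
where $D$ ranges over the datasets with $N$ rows. The refined MDL code length of $D$ is $-\log\max_\theta p_\theta(D)+\SC(\G,N)$. Let $\sh(n)$ be the value of the sum for one attribute and $n$ rows, so that $\sh(0)=1$, $\sh(1)=2$ and $\sh(2)=5/2$. Summing over the column of a leaf $v$ multiplies the maximum likelihood of the other columns by
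\begin{equation}
\label{eq:leaf}
\prod_u \sh(n_u),\qquad n_u=\text{the number of rows with } P_v=u .
\end{equation}

For a distribution $p$ and a set $X$ of attributes, let $p_X$ be the marginal and $U$ the uniform distribution. We write $\tv(X)$ for their total variation distance and $\kl(X)=\mathrm{KL}(U\,\|\,p_X)$. Pinsker's inequality gives $\kl(X)\ge 2\tv(X)^2$.

Rissanen's estimate~\cite{rissanen} of $\SC(\G,N)$ for large $N$ is $\frac d2\log\frac N{2\pi}+\FI(\G)$, where $\FI(\G)=\log\int\sqrt{\det I(\theta)}\,d\theta$. The Fisher information $I(\theta)$ is diagonal, with entries $p(P_v=u)/(\theta_{v,u}(1-\theta_{v,u}))$. Define the \emph{factor} of $v$ by
\[
\prod_u \bigl(q_v\,p(P_v=u)\bigr)^{1/2}=\exp\bigl(-\tfrac{q_v}{2}\kl(P_v)\bigr)\le 1 .
\]
Let $e^{\Psi(\G)}$ be the expected product of all factors when the parameters are independent with the arcsine law $\mathrm{Beta}(\frac12,\frac12)$. Then
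\begin{equation}
\label{eq:fi}
\FI(\G)=d\log\pi-\tfrac12\sum_v q_v\log q_v+\Psi(\G).
\end{equation}

For a function on a vector space over $\F_2$ we write $\partial_hf(x)=f(x)+f(x+h)$. Besides linear codes of constant rate and constant relative distance~\cite{justesen}, we use two published results.
\begin{description}
\item[The PCP theorem~\cite{as,almss}.] For some $\gamma>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.
\item[The quadraticity test~\cite{akklr,bkssz}.] Let $g\colon\F_2^k\to\F_2$. If $\partial_{h_1}\partial_{h_2}\partial_{h_3}g(y)\neq0$ with probability $\rho$ for independent uniform $y,h_1,h_2,h_3$, then $g$ differs from some polynomial of degree at most two on a fraction $O(\rho)$ of the points. The implied constant is absolute.
\end{description}

\section{The Limit of Efficient Approximation}
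\label{sec:results}

\begin{theorem}
\label{thm:main}
There is a constant $\varepsilon>0$ such that both of the following problems are NP-hard for decomposable families $\G$ over binary attributes.
\begin{enumerate}
\item[(a)] Given $\G$ and $N\le 2^w$, compute $\SC(\G,N)$ within additive error $\varepsilon d$.
\item[(b)] Given $\G$, compute $\FI(\G)$ within additive error $\varepsilon d$.
\end{enumerate}
\end{theorem}

The hard instances of (a) have $\SC(\G,N)=O(d)$, so there is also no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. The order $d$ is the right one, by the following more elementary bound.

\begin{proposition}
\label{prop:closed}
For every decomposable $\G$ and every $N\ge1$,
\[
-5d\le\SC(\G,N)-\sum_v\frac{q_v}{2}\log\Bigl(1+\frac{3N}{q_v}\Bigr)\le0
\qquad\text{and}\qquad -4d\le\Psi(\G)\le0 .
\]
\end{proposition}

The penalty of~\cite{tatti} telescopes over the attributes, and by Stirling's formula it equals $\sum_v\frac{q_v}2\log(N/q_v)+O(d)$. Hence its error is $O(d)$ whenever $N\ge\max_vq_v$. In that range no polynomial-time penalty has a smaller order of worst-case error unless $\mathrm{P}=\mathrm{NP}$ (see the end of the proof of Theorem~\ref{thm:main}(a)).

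Inference on a junction tree takes time singly exponential in $w$. The stochastic complexity needs one more exponential.

\begin{corollary}
\label{cor:width}
For $N\le2^w$, the number $e^{\SC(\G,N)}$ can be computed exactly in time $2^{2^{O(w)}}\poly(d)$. Under the Exponential Time Hypothesis~\cite{ipz}, neither problem of Theorem~\ref{thm:main} can be solved in time $2^{2^{o(w)}}\poly(d)$.
\end{corollary}

Model selection only needs to compare code lengths, but this does not help.

\begin{corollary}
\label{cor:compare}
Given a dataset and two decomposable families over its attributes, it is NP-hard to decide which family gives the shorter refined MDL code length.
\end{corollary}

\section{Encoding Formulas in Junction Trees}
\label{sec:encode}

In this section we reduce satisfiability to a design problem like the one in the introduction. There are three steps. Throughout, $n$ is the size of the formula and $t=15$.

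\subsection{Checks That Are Invariant under Translation}

A \emph{pattern set with $r$ columns} is a nonempty set of maps $\F_2^t\to\F_2^r$ that is closed under translating the argument and under adding a constant vector.

A \emph{shift system} has an address space $\A=\F_2^j$, a shared unknown function $f\colon\A\to\F_2$, and a private unknown function $g_c\colon\A\to\F_2^3$ for each clause $c$. It also has a list of \emph{checks}. A check consists of a clause $c$, an injective linear map $V\colon\F_2^t\to\A$, and a pattern set $\cP$ with four columns. It \emph{passes at} $x\in\A$ if the map $\lambda\mapsto(f,g_c)(x+V\lambda)$ belongs to $\cP$.

A check is the same at every address, so it cannot read a variable from a fixed location. We store each variable instead as the leading coefficient of a polynomial along all lines of one direction. The private functions certify these coefficients.

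\begin{lemma}
\label{lem:shift}
A 3-CNF formula can be transformed in polynomial time into a shift system with $j=O(\log n)$ and the following properties. If the formula is satisfiable, some functions pass every check at every address. If every assignment violates a fraction $\gamma$ of the clauses, then all functions fail on a fraction $\Omega(\gamma)$ of the pairs of a check and an address.
\end{lemma}

\subsection{From Addresses to Attributes}

A \emph{test system} consists of a decomposable family, the \emph{skeleton}, and a list of tests. The attributes of the skeleton are divided into \emph{frame attributes} and \emph{data attributes}. A test is a tuple $(K,S,F,\cP)$. Its \emph{frame} $K$ is a set of frame attributes, of the same size $j$ for all tests, and $S\subseteq K$. Further, $F$ is a tuple of distinct data attributes such that $K\cup F$ is in the skeleton, and $\cP$ is a nonempty set of maps $\{0,1\}^S\to\{0,1\}^F$.

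A \emph{fibre} is a set of $2^{|S|}$ values of $K$ that agree outside $S$. A function $\psi\colon\{0,1\}^K\to\{0,1\}^F$ is \emph{valid} if its restriction to every fibre is in $\cP$. The \emph{error} of the test under a distribution $p$ is
\[
\tv(K)+\min_{\psi\text{ valid}}p\bigl(F\ne\psi(K)\bigr).
\]
The system is \emph{satisfiable} if the empirical distribution of some dataset with $2^j$ rows gives every test error zero. It is \emph{$\delta$-unsatisfiable} if the average error is at least $\delta$ under every distribution.

Fibres run along coordinates, while checks use arbitrary subspaces. We therefore give each check its own frame. We tie the frames together by storing the address in an error-correcting code, one position of which is tested at a time.

\begin{lemma}
\label{lem:frames}
A shift system can be transformed, in time polynomial in its size and in $2^j$, into a test system with $w=O(j)$ in which every test has $|S|=t$ and a pattern set with five columns. If some functions pass all checks everywhere, the test system is satisfiable. If all functions fail on a fraction $\delta$ of the pairs, it is $\Omega(\delta)$-unsatisfiable.
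\end{lemma}

\subsection{Key Tests}

A \emph{key test} $(K,S,F)$ has $|F|=|S|$, and its $\cP$ consists of all bijections. On a dataset with $2^j$ rows it asks that the rows be distinct on $K$ and also on
\[
Y=(K\setminus S)\cup F .
\]
Key tests can simulate any pattern set.

\begin{lemma}
\label{lem:keys}
A test system produced by Lemma~\ref{lem:frames} can be transformed in polynomial time into a system of key tests with $|S|=O(1)$, increasing $w$ by $O(1)$. A satisfiable system stays satisfiable, and a $\delta$-unsatisfiable system becomes $\Omega(\delta)$-unsatisfiable.
\end{lemma}

The three lemmas and the PCP theorem give the combinatorial core of the paper.

\begin{theorem}
\label{thm:keys}
There is a constant $\delta>0$ such that it is NP-hard to distinguish satisfiable from $\delta$-unsatisfiable systems of key tests with $|S|=O(1)$. The reduction from formulas of size $n$ has $w=O(\log n)$.
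\end{theorem}

\section{From Key Tests to Code Lengths}
\label{sec:lengths}

A key test has small error as soon as $K$ and $Y$ are nearly uniform and $K$ nearly determines $F$.

\begin{lemma}
\label{lem:error}
Let $(K,S,F)$ be a key test with $|S|=O(1)$ and let $\psi$ be any function. The error of the test is $O\bigl(\tv(K)+\tv(Y)+p(F\ne\psi(K))\bigr)$.
\end{lemma}

Leaves reward uniformity, both in Eq.~\ref{eq:leaf} and through their factors. If $N=2^j$, then a uniform frame determines the row, and hence $F$. This gives Theorem~\ref{thm:main}(a).

The Fisher information integral has no bound on the number of rows, so we must reward determinism in another way. We replace each data attribute by a \emph{block} $B$ of ten attributes, whose parity represents it. Split $B$ into two sets $B_1,B_2$ of size five. The \emph{parity gadget} with parameter $m$ first attaches a set $B_3$ of five new attributes, so that $W=B_1\cup B_2\cup B_3$ becomes a clique. It then attaches $m$ leaves to every set $T$ obtained from $W$ by deleting one attribute from each of two different $B_i$.

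For a distribution $\mu$ on $B$, let $\omega_m(\mu)$ be the expected product of the factors of the new attributes, under independent arcsine parameters for them. This function is continuous, at most $1$, and invariant under flipping an attribute. It is positive exactly when $\mu$ has full support. Let $\mu_0$ and $\mu_1$ be uniform on the even and on the odd strings. Although each factor in the gadget is largest at the uniform distribution, the gadget as a whole prefers a fixed parity.

\begin{lemma}
\label{lem:gadget}
For $\eta>0$ let $\mathcal U$ be the set of distributions at total variation distance less than $\eta$ from $\mu_0$ or $\mu_1$. If $m$ is large enough, then $\omega_m(\mu)\le\frac13\max\omega_m$ for every $\mu\notin\mathcal U$.
\end{lemma}

We obtain Theorem~\ref{thm:main}(b) by running this gadget separately for every value of a frame.

\section{Related Work}
\label{sec:related}

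The stochastic complexity of a single multinomial variable can be computed in linear time~\cite{kontkanen}. Mononen and Myllym\"aki~\cite{mononen} compute it for Bayesian forests, with an exponent that depends on the alphabet sizes. The algorithm in Corollary~\ref{cor:width} is the same kind of dynamic programming over count tables. For larger models the quantity is generally regarded as infeasible; see the survey~\cite{grunwald}. This has led to the factorized~\cite{fnml} and quotient~\cite{qnml} criteria, and to simulation of the Fisher information integral~\cite{zou}. On decomposable models the quotient criterion has the clique-minus-separator form of~\cite{tatti}. The upper bound in Proposition~\ref{prop:closed} bounds the worst-case regret of the factorized code. Koivisto~\cite{koivisto} showed that \emph{searching} for parents under such scores is hard. Our results concern the evaluation of one given decomposable model, for which we know of no earlier hardness result.

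Lemma~\ref{lem:shift} is assembled from standard parts: low-degree extensions and proof composition~\cite{as,almss}, and decoding with the help of a proof of proximity~\cite{bghsv}. What we add is an arrangement in which every check is invariant under all translations. Dinur and Meir~\cite{dinurmeir} used PCPs with linear structure for a different purpose. The last step of Lemma~\ref{lem:keys} recovers points from their differences, as in the hardness proofs for cliques in Cayley graphs~\cite{codenotti,godsil}. Comparing the orders of singular integrals, as in Lemma~\ref{lem:gadget}, is familiar from singular learning theory~\cite{watanabe}. The volume bound in Proposition~\ref{prop:closed} uses the pigeonhole argument of discrepancy theory~\cite{beck}.

\section{Conclusions and Future Work}
\label{sec:concl}

Decomposability does not make refined MDL tractable. Unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation of the penalty has a worst-case error proportional to the number of itemsets, and closed formulas already achieve this order.

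Our $\varepsilon$ is extremely small, and the hard families have cliques of logarithmic size and very many leaves. The theorems therefore do not say how large the error is on families mined from real data. We also treat only $N\le2^w$ and the constant of the large-sample estimate, and leave the sample sizes in between open. Finally, it would be useful to find the best constant, and to know whether hardness persists when each attribute lies in few cliques.

\appendix
\section{Appendix}

\subsection*{Proof of Proposition~\ref{prop:closed}}

We first show that
\begin{equation}
\label{eq:sh}
\sh(n)\le\sqrt{1+3n}.
\end{equation}
This is clear for $n\le2$. For $0<k<n$, Stirling's bounds give $\binom nk(\frac kn)^k(1-\frac kn)^{n-k}\le\sqrt{n/(2\pi k(n-k))}$. By convexity, $\sum_{0<k<n}(k(n-k))^{-1/2}$ is at most the integral over $[\frac12,n-\frac12]$, which is at most $\pi-2\sqrt{2/n}$. Hence $\sh(n)\le\sqrt{\pi n/2}+0.88$, which implies Eq.~\ref{eq:sh} for $n\ge3$.

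Sum out the attributes in reverse order. By concavity of the logarithm, Eq.~\ref{eq:leaf} is at most $(1+3N/q_v)^{q_v/2}$. This is the upper bound on $\SC$. The bound $\Psi\le0$ holds because factors are at most $1$.

Call $v$ \emph{small} if $q_v\le N$, and let $d'$ be the number of parameters of small attributes. Set the other parameters to $\frac12$. Let $\Theta\subseteq[\frac14,\frac34]^{d'}$ be defined by the following conditions. For every small $v$ with parents $b_1,\ldots,b_s$ in order of attachment, every $0\le i<s$, and every value $u$ of $b_1,\ldots,b_{s-i-1}$,
\[
\bigl|p(b_{s-i}=1\mid u)-\tfrac12\bigr|\le2^{-i-2}.
\]
On $\Theta$ we have $p(P_v=u)\ge q_v^{-1}\prod_{i\ge0}(1-2^{-i-1})\ge1/(4q_v)$ for small $v$.

To bound the volume of $\Theta$, fix the parameters of the attributes before a small attribute $b$. Each condition with $b_{s-i}=b$ bounds a fixed convex combination of the numbers $\theta_{b,u}-\frac12$. Partition $[0,\frac14]^{q_b}$ according to which of $2^i$ equal subintervals of $[0,\frac14]$ contains each such combination. Take the largest part and translate one of its points to the origin. The result satisfies all these conditions and has volume at least $4^{-q_b}\prod2^{-i}$, with one term per condition. Conditions in which $b_{s-i}$ is not small hold trivially. The exponents $i$ of the conditions coming from $v$ sum to $\sum_i i2^{s-i-1}\le q_v$. By Fubini's theorem, $\mathrm{vol}\,\Theta\ge8^{-d'}$.

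Let $\hat\theta_{v,u}$ be the empirical conditional frequency, or $\frac12$ if $n_u=0$. For $\theta\in\Theta$ and small $v$,
\[
\E(\hat\theta_{v,u}-\theta_{v,u})^2\le\E\frac1{2(n_u+1)}\le\frac1{2Np(P_v=u)}\le\frac{2q_v}N .
\]
Let $\varphi$ be the density of independent centred Gaussians with variances $2q_v/N$. Since $\varphi$ integrates to one, Jensen's inequality gives
\[
e^{\SC}\ge\sum_D\int_\Theta p_\theta(D)\,\varphi\bigl(\theta-\hat\theta(D)\bigr)\,d\theta\ge8^{-d'}\prod_{v\text{ small}}\Bigl(\frac{4\pi e\,q_v}{N}\Bigr)^{-q_v/2}.
\]
So $\SC\ge\sum_{v\text{ small}}q_v\bigl(\frac12\log(N/q_v)-3.85\bigr)$. The term of $v$ in the closed formula is at most $\frac{q_v}2\log(N/q_v)+q_v\log2$ if $v$ is small, and at most $3q_v/2$ otherwise. The lower bound on $\SC$ follows.

For $\Psi$, treat all attributes as small. The arcsine density is at least $2/\pi$, and on $\Theta$ the factor of $v$ is at least $2^{-q_v}$. Hence $\Psi\ge-d\log(8\pi)\ge-4d$.

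\subsection*{Proof of Lemma~\ref{lem:shift}}

We may assume that $n$ is large. Let $L=\lceil\log_2n\rceil$ and $b=\lceil L^{3/4}\rceil$. Let $\F$ be the smallest field of characteristic two with at least $2b^2$ elements, and let $\Tr\colon\F\to\F_2$ be the trace. Fix $H\subseteq\F$ of size $\lceil\sqrt L\rceil$ and the least $r$ with $|H|^r\ge n$. Then $r=O(L/\log L)$ and $r|H|<b^2$. Give each variable $i$ its own point $z_i\in\{1\}\times H^r$. The address space is
\[
\A=\F^{r+1}\times\F\times(\F^b\times\F^b),
\]
with points $(x,\alpha,y)$. Its dimension over $\F_2$ is $O(L)$.

For $u,v\in\F^b$, let $\partial_{u,v}$ be the second derivative in the directions $(u,0)$ and $(0,v)$ of the variable $y$. For $\tau\in\F$ put $u_\tau=(\tau^k)_{0\le k<b}$ and $v_\tau=(\tau^{bl})_{0\le l<b}$. Let $e$ be the last unit vector of $\F^b$. The three components of $g_c$ correspond to the three literals of $c$.

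There is one check for every clause $c$ and every choice of $h_1,h_2,h_3\in\F^b\times\F^b$, $u,v\in\F^b$ and $\beta,\tau\in\F$. It imposes the following conditions at $(x,\alpha,y)$, for each component $g$ of $g_c$ and its variable $i$.
\begin{enumerate}
\item $\partial_{h_1}\partial_{h_2}\partial_{h_3}g=0$, where the derivatives are in $y$.
\item $\partial_{\beta u,v}\,g=\partial_{u,\beta v}\,g$.
\item $\partial_{\beta u_\tau,v_\tau}\,g=f(x+\tau z_i,\alpha,y)+f(x+\tau z_i,\alpha+\beta,y)$.
\item The three values $\partial_{e,e}\,g$, taken as values of the variables, satisfy $c$.
\end{enumerate}
These conditions involve at most $3+4+6+2=15$ directions. Let the image of $V$ contain them all, and let $\cP$ consist of the maps that meet the conditions at every point of $\F_2^t$. This set is closed under translations and under adding constants. It is nonempty by the next paragraph, applied to an assignment that satisfies $c$. The number of checks is polynomial.

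\emph{Completeness.} Let $\sigma$ be an assignment. By interpolation on $H^r$ and homogenization, there is a homogeneous polynomial $P$ of degree $b^2-1$ on $\F^{r+1}$ with $\Tr P(z_i)=\sigma_i$ for all $i$. Write $P(x+\tau z_i)=\sum_{k,l<b}M_{kl}\tau^{k+bl}$, where the matrix $M$ depends on $x$ and $i$. Then $M_{b-1,b-1}=P(z_i)$. Put
\[
f(x,\alpha,y)=\Tr(\alpha P(x)),\qquad g(x,\alpha,(y_1,y_2))=\Tr(y_1^{\top}My_2).
\]
Then $\partial_{u,v}g=\Tr(u^\top Mv)$. Conditions 1--3 hold, and Condition 4 holds if $\sigma$ satisfies $c$.

\emph{Soundness.} Consider the code whose words are the maps $(\beta,\tau)\mapsto\Tr(\beta Q(\tau))$ with $\deg Q<b^2$. Its relative distance is at least $\frac14$. For an address $(x,\alpha,y)$ and a variable $i$, the right side of Condition 3 is a function of $(\beta,\tau)$. Decode it to a nearest codeword, and let $\sigma_i(x,\alpha,y)$ be the trace of the coefficient of $\tau^{b^2-1}$. This assignment depends on $f$ only.

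Fix $c$, $x$ and $\alpha$. Let $\rho$ be the probability, over $y$ and the checks of $c$, that some condition fails. We claim that $\sigma(x,\alpha,y)$ violates $c$ for at most a fraction $O(\rho)$ of the $y$. Averaging over $c,x,\alpha$ then proves the lemma.

We may assume that $\rho$ is below a small constant. By the quadraticity test, each $g(x,\alpha,\cdot)$ is $O(\rho)$-close to a quadratic polynomial. The derivative $\partial_{u,v}$ of that polynomial is a biadditive function $\Gamma(u,v)$ that does not depend on $y$. For each fixed $u,v$ we have $\partial_{u,v}g=\Gamma(u,v)$ for all but $O(\rho)$ of the $y$.

By Condition 2, the triadditive function $\Gamma(\beta u,v)+\Gamma(u,\beta v)$ is nonzero with probability $O(\rho)<\frac18$. Hence it vanishes identically, and $\Gamma(u,v)=\Tr(u^\top Mv)$ for some matrix $M$. By Condition 3, the word that defines $\sigma_i$ has expected distance $O(\rho)$ from the codeword of $Q=\sum M_{kl}\tau^{k+bl}$. By Markov's inequality it is decoded to this codeword for all but $O(\rho)$ of the $y$. For these $y$ we have $\sigma_i=\Gamma(e,e)$. Condition 4 now gives the claim.

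\subsection*{Proof of Lemma~\ref{lem:frames}}

For every $h\in\A$, add a \emph{structure check} whose $V$ has $h$ in its image, whose $\cP$ contains all maps, and whose clause is arbitrary. Repeat the two lists so that the structure checks form half of all checks. Let $E\colon\A\to\F_2^k$ be a linear code with $k=O(j)$ and constant relative distance $\Delta$. Let $\dist$ be the relative Hamming distance. Let $\dec$ be nearest-codeword decoding, with ties broken so that $\dec(z+E(h))=\dec(z)+h$.

The skeleton has a root clique of data attributes $a_1,\ldots,a_k,f$. For each clause $c$ we extend the root clique by three data attributes $g_c$. For each check $\chi=(c,V,\cP)$ we extend the clique of $c$ by a new frame $K_\chi$ of size $j$. Write its values as $\kappa=(z,\lambda)$, where $\lambda$ is the value of the last $t$ attributes, which form $S$. For each $i\le k$ there is a test with $F=(a_i,f,g_c)$. Its patterns are those whose first column is $\lambda\mapsto E(V\lambda)_i$ plus a constant and whose other columns belong to $\cP$.

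\emph{Completeness.} Use one row for each $x\in\A$. Store $a=E(x)$, $f(x)$ and $g_c(x)$. In $K_\chi$ store the pair $(z,\lambda)$ with $x=x_z+V\lambda$, where the $x_z$ represent the cosets of the image of $V$.

\emph{Soundness.} Fix a distribution. Let $\epsilon_\chi$ be the average error of the $k$ tests of $\chi$, and let $\epsilon$ be the average of the $\epsilon_\chi$. The first columns of the optimal valid functions form a map $\alpha_\chi$ into $\F_2^k$ with
\[
\tv(K_\chi)\le\epsilon_\chi,\qquad\E\dist(a,\alpha_\chi(K_\chi))\le\epsilon_\chi,\qquad\alpha_\chi(z,\lambda)=\alpha_\chi(z,0)+E(V\lambda).
\]
The test of $\chi$ with least error gives a function $\psi_\chi$, valid for $\cP$, such that $p\bigl((f,g_c)\neq\psi_\chi(K_\chi)\bigr)\le\epsilon_\chi$.

We first recover an address. Choose a check with error at most $\epsilon$, and denote its frame and map by $K_0$ and $\alpha_0$. Let $\varphi(z)$ be the distance from $z$ to the image of $\alpha_0$. This function is $1$-Lipschitz, and $\E\varphi(a)\le\epsilon$. Let $\chi$ be the structure check of $h$. For uniform $\kappa$, the law of $\alpha_\chi(\kappa)$ is invariant under adding $E(h)$. Hence
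\[
\E\varphi(a+E(h))\le\E_\kappa\varphi(\alpha_\chi(\kappa))+2\epsilon_\chi\le\epsilon+4\epsilon_\chi .
\]
Averaging over $h$ and fixing a value $a^0$ of $a$, we get $\E_h\varphi(a^0+E(h))\le9\epsilon$. So for all but $O(\epsilon)$ of the $h$ there is a $\kappa(h)$ with $\dist(\alpha_0(\kappa(h)),a^0+E(h))<\Delta/6$. The map $h\mapsto\kappa(h)$ is injective, and there are only $2^j$ frame values. Therefore, with probability $1-O(\epsilon)$, we have $K_0=\kappa(h)$ for some $h$ and $\dist(a,\alpha_0(K_0))<\Delta/6$.

Put $X=\dec(a+a^0)$. On this event $X=h$ and $\dist(a+a^0,E(X))<\Delta/3$. In particular, $X$ is $O(\epsilon)$-close to uniform. Let $\hat f(x)$ and the components of $\hat g_c(x)$ be the most likely values of the corresponding attributes given $X=x$.

Now take any check $\chi$. Put $\epsilon'=\epsilon+\epsilon_\chi$ and $\xi(\kappa)=\dec(\alpha_\chi(\kappa)+a^0)$. By Markov's inequality, $X=\xi(K_\chi)$ with probability $1-O(\epsilon')$. As $X$ and $K_\chi$ are both nearly uniform, $\xi$ misses $O(\epsilon')$ of the addresses. So all but $O(\epsilon')$ of the values $\kappa$ are the only preimage of $\xi(\kappa)$.

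It follows that $\psi_\chi\circ\xi^{-1}$ predicts $(f,g_c)$ from $X$ with error $O(\epsilon')$. The most likely values do at least as well in each component. Hence $(\hat f,\hat g_c)(\xi(\kappa))=\psi_\chi(\kappa)$ for all but $O(\epsilon')$ of the $\kappa$, and so on the whole of all but $O(\epsilon')$ of the fibres. Since $\xi(z,\lambda)=\xi(z,0)+V\lambda$, the functions $\hat f,\hat g_c$ pass $\chi$ at every address in the image of such a fibre. These images cover all but $O(\epsilon')$ of $\A$. Averaging over the original checks gives $\delta=O(\epsilon)$.

\subsection*{Proof of Lemma~\ref{lem:keys}}

Let $r$ be the largest value of $5+2^t|\cP|$ over all pattern sets with five columns. It is an absolute constant. Add new frame attributes $x_0,s_1,\ldots,s_{r-1}$ to every clique and every frame. For a test $(K,S,F,\cP)$, let $Q$ be the cube with coordinates $(\lambda,x_0,s)$, where $\lambda$ is the value of $S$. Let $e_0$ be the direction of $x_0$.

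We replace the test by a bounded number of key tests along coordinates of $Q$. They use a bounded number of new private data attributes, which together extend the clique containing the test. We describe them on one copy of $Q$, viewing data attributes as functions on $Q$. They will have two properties.
\begin{itemize}
\item[(C)] If $F=\phi(\lambda)+x_0\mathbf 1$ with $\phi\in\cP$, the private functions can be chosen to pass all key tests.
\item[(S)] If all key tests pass, then $\lambda\mapsto F(\lambda,0,0)$ is in $\cP$.
\end{itemize}

\emph{Linear forms.} The key test with one coordinate $e$ and one function $g$ says that $\partial_eg=1$. Using it for all coordinates forces a private function $y$ to be the parity, up to a constant. To force a private function $\ell$ to be a given nonzero linear form, up to a constant, require $\partial_e\ell=1$ for the coordinates $e$ of its support. For one such $e$ and every $e'$ outside the support, require $(y,\ell)$ to be bijective along $\{e,e'\}$. Since $y(x+e)=y(x+e')$, this gives $\ell(x+e')\ne\ell(x+e)$, so $\partial_{e'}\ell=0$. The intended forms pass these tests.

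Consequently, for any subspace of $Q$ we can test that a tuple of functions is bijective on each of its cosets. We append linear forms that define the subspace and test bijectivity on $Q$.

\emph{Negation.} Let $v\neq0$ be a direction in the $\lambda$-coordinates. Require $\partial_{e_0}g=\partial_{e_0}g'=1$, and require $(g,g')$ to be bijective on the cosets of $\langle v,e_0\rangle$. Given the first requirement, the second holds exactly when $\partial_vg'=\partial_vg+1$ everywhere.

\emph{Forbidding a difference.} Let $H$ be a tuple of $r'\le r$ functions, and let $\sigma\in\F_2^{r'}$. Applying one or two negations to each component gives a private tuple $H'$ with $\partial_vH'=\partial_vH+\sigma$. Require $H'$ to be bijective on the cosets of the space spanned by $v$ and the directions of $s'=(s_1,\ldots,s_{r'-1})$. This implies that $\partial_vH\ne\sigma$ everywhere.

Conversely, suppose that $H=H_0(\lambda)+x_0\mathbf 1$ and that $\partial_vH_0$ never equals $\sigma$. Let $\ell$ be a linear form in $\lambda$ with $\ell(v)=1$. Choose matrices $M_\lambda=M_{\lambda+v}$ whose columns complete $\partial_vH_0(\lambda)+\sigma$ to a basis. Then $H'=H+\ell(\lambda)\sigma+M_\lambda s'$ passes the tests, with the components of $H+\ell(\lambda)\mathbf 1$ as the intermediate negations.

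\emph{The pattern set.} Take a tuple $G$ of private functions indexed by $\cP\times\F_2^t$, and let $1_{\phi,\mu}$ be the unit vectors with this index set. For each $v\ne0$, forbid every value of $\partial_v(F,G)$ that is not of the form
\[
\bigl(\phi(\mu)+\phi(\mu+v),\ 1_{\phi,\mu}+1_{\phi,\mu+v}\bigr).
\]
For (C), take $G=1_{\phi,\lambda}+x_0\mathbf 1$. For (S), set $x_0=0$ and $s=0$. The vectors $G(\lambda)+G(0)$ with $\lambda\ne0$ have weight two and pairwise distance two. Their supports are thus more than three distinct, pairwise intersecting pairs, so they have a common element $(\phi,\mu)$. It follows that $G(\lambda)+G(0)=1_{\phi,\mu}+1_{\phi,\mu+\lambda}$, and then $F(\lambda)+F(0)=\phi(\mu)+\phi(\mu+\lambda)$. By the closure properties of $\cP$, the map $F(\cdot,0,0)$ is in $\cP$.

\emph{The whole system.} Given a satisfying dataset, take a copy of each row for each value of $(x_0,s)$. Add $x_0$ to all old data attributes, and fill in the private attributes by (C). This satisfies the new system.

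Conversely, let a distribution have average error $\epsilon$ in the new system. We may assume that $\epsilon$ is below a small constant, so that the event $(x_0,s)=0$ has probability at least $2^{-r-1}$. For an old test, let $\epsilon^+$ be the sum of the errors of its key tests. Predict each data attribute of these tests by its most likely value given the enlarged frame. Each prediction errs with probability at most $\epsilon^+$. The predictions therefore agree with the optimal valid functions of the key tests on all but $O(\epsilon^+)$ of the frame values. So they pass all the key tests on all but $O(\epsilon^+)$ of the copies of $Q$.

Condition the distribution on $(x_0,s)=0$, and change the predictions to a valid pattern on the exceptional fibres. By (S), the old test now has error $O(\epsilon^+)$. The average of $\epsilon^+$ is $O(\epsilon)$, so $\delta=O(\epsilon)$.

\subsection*{Proof of Lemma~\ref{lem:error}}

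Let $\beta=p(F\ne\psi(K))$, and let $\rho$ be the fraction of fibres on which $\psi$ is not bijective. On each such fibre $\psi$ misses a value of $F$. The corresponding values of $Y$ have probability at least $2^{-|S|}\rho$ under the uniform distribution and at most $\beta$ under $p$. So $\rho\le2^{|S|}(\beta+\tv(Y))$. Making $\psi$ bijective on these fibres increases $\beta$ by at most $\rho+\tv(K)$.

\subsection*{Proof of Lemma~\ref{lem:gadget}}

Put $\epsilon=m^{-1/2}$. Implied constants may depend on $\eta$, but not on $m$ or $\mu$. Write $p(y,z)$ for a table on $W$, where $y$ is the value of $B$ and $z$ is the value of $B_3$. Assume that $\mu$ has full support, as otherwise $\omega_m(\mu)=0$.

A parameter $\theta$ splits a mass $P$ into $P_0$ and $P_1$, and
\[
P^{1/2}\frac{d\theta}{\sqrt{\theta(1-\theta)}}=P^{1/2}\frac{dP_1}{\sqrt{P_0P_1}}.
\]
These terms telescope over the attributes of $B_3$. So, up to a constant factor,
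\begin{equation}
\label{eq:omega}
\omega_m(\mu)=\int_{p_B=\mu}\ \prod_y\Bigl(\mu(y)^{1/2}\prod_zp(y,z)^{-1/2}\Bigr)\,e^{-mG(p)}\,dp,
\end{equation}
where $G(p)=2^{12}\sum_T\kl(T)$ and $dp$ is Lebesgue measure on $31$ of the $32$ cells above each $y$.

Let $\mathcal L$ be the affine space of real tables whose marginals on all the sets $T$ are uniform. By Pinsker's inequality, $G(p)=\Omega(\dist(p,\mathcal L)^2)$, where $\dist$ is now Euclidean. By Taylor expansion, $G(p)=O(\dist(p,\mathcal L)^2)$ near $\mathcal L$. The Fourier coefficients that are free in $\mathcal L$ belong to the sets containing two whole $B_i$. Hence $\dim\mathcal L=94$, and each $p\in\mathcal L$ has the form
\[
2^{15}p=1+\chi_1\chi_2\chi_3\,(h_1+h_2+h_3),
\]
where $\chi_i=\pm1$ is the parity of $B_i$ and $h_i$ is a function of $B_i$.

\emph{Supports.} We claim that a distribution $p\in\mathcal L$ with $p_B\notin\{\mu_0,\mu_1\}$ has at least $3\cdot2^{12}=12288$ positive cells.

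Suppose first that some $h_i$, say $h_1$, is not constant on some parity class of $B_1$. A cell whose $B_1$-value is in this class can vanish only where $h_1$ is minimal on the class, if $\chi_1\chi_2\chi_3=1$, and only where it is maximal, otherwise. Each sign occurs for half of the values of $B_2\cup B_3$. So at least $2^{13}$ of these $2^{14}$ cells are positive. Given any of the $16$ other values of $B_1$, four attributes of $B_2$ and four of $B_3$ are jointly uniform. This gives $2^{12}$ further positive cells.

Otherwise $p$ depends only on $(\chi_1,\chi_2,\chi_3)$, and each $\chi_i$ is uniform. If only two sign vectors occur, they are opposite, so $\chi_1\chi_2$ is constant and $p_B\in\{\mu_0,\mu_1\}$. Hence at least three occur, and the claim follows.

\emph{Upper bound outside $\mathcal U$.} By the claim and compactness, there is a $\tau>0$ such that every distribution with $p_B\notin\mathcal U$ and $\dist(p,\mathcal L)\le\tau$ has $12288$ cells of size at least $\tau$. Let $\mu\notin\mathcal U$. Since $\omega_0\le1$, the tables farther than $\tau$ from $\mathcal L$ contribute $e^{-\Omega(m)}$ to Eq.~\ref{eq:omega}.

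Cover the remaining tables by grid cubes of side $\epsilon<\tau/2$. Above each $y$, split the domain according to the largest cell $z_0$ and integrate over the other $31$ cells. We have $\mu(y)^{1/2}p(y,z_0)^{-1/2}\le\sqrt{32}$. The integral of $x^{-1/2}$ over an interval of length $\epsilon$ is $O(\epsilon^{1/2})$, and it is $O(\epsilon)$ if the interval lies above $\tau/2$. Omitting one cell for each of the $1024$ values of $y$ loses at most a factor $\epsilon^{-1024}$. So, without the term $e^{-mG}$, one cube contributes
\[
O\bigl(\epsilon^{(32768+12288)/2-1024}\bigr)=O(\epsilon^{21504}).
\]
There are $\epsilon^{-94}(i+1)^{O(1)}$ relevant cubes at distance between $i\epsilon$ and $(i+1)\epsilon$ from $\mathcal L$, and on them $e^{-mG}\le e^{-\Omega(i^2)}$. Summing over $i$ gives $\omega_m(\mu)=O(\epsilon^{21410})$.

\emph{Lower bound on the maximum.} Let $p^*\in\mathcal L$ be uniform on the $8192$ cells with $\chi_1=\chi_2=\chi_3$. Put $p^\epsilon=(1-\epsilon)p^*+\epsilon U$ and $\mu=p^\epsilon_B$. Integrate over the tables with marginal $\mu$ whose cells are all within $2^{-16}\epsilon$ of $p^\epsilon$. They have measure $\Theta(\epsilon^{31744})$, and $mG=O(1)$ on them. Moreover, $24576$ cells and $512$ values $\mu(y)$ are $\Theta(\epsilon)$, and the others are $\Theta(1)$. Thus
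\[
\omega_m(\mu)=\Omega\bigl(\epsilon^{31744-12288+256}\bigr)=\Omega(\epsilon^{19712}).
\]
As $19712<21410$, the lemma holds for large $m$.

\subsection*{Proof of Theorem~\ref{thm:main}(a)}

Take a system from Theorem~\ref{thm:keys}, with frames of size $j$ and $T$ tests. Let its skeleton have $n_0$ attributes and $d_0$ nonempty itemsets. Put $N=2^j$ and $R=nd_0$. For each test attach $R$ leaves to $K$ and $R$ leaves to $Y$. The resulting family $\G$ has $L=2RT$ such leaves, and $d=d_0+LN$.

Fix the columns of the skeleton and consider their empirical distribution. For a set $X$ of $j$ attributes, $\tv(X)$ is exactly the fraction of values of $X$ that occur in no row. By Eq.~\ref{eq:sh}, $\sh(k)\le2\sqrt k\le2^{(k+1)/2}$ for $k\ge1$. So the product in Eq.~\ref{eq:leaf} for a leaf on $X$ is at most $2^{N(1-\tv(X)/2)}$. It equals $2^N$ if $\tv(X)=0$.

If the system is satisfiable, keep only the satisfying dataset in the sum over the skeleton columns. Its maximum likelihood is at least $2^{-Nn_0}$, so
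\[
\SC(\G,N)\ge(L-n_0)N\log2 .
\]

Suppose that the system is $\delta$-unsatisfiable. Given the skeleton columns and a test, define $\psi$ by choosing one row for each value of $K$ that occurs. Then $p(F\ne\psi(K))\le\tv(K)$. By Lemma~\ref{lem:error}, the average of $\tv(K)+\tv(Y)$ over the tests is $\Omega(\delta)$. There are $2^{Nn_0}$ choices of the columns, each of likelihood at most $1$. So for a constant $\delta'>0$,
\[
\SC(\G,N)\le\bigl((1-\delta')L+n_0\bigr)N\log2 .
\]
Since $d_0=o(L)$ and $n_0\le d_0$, the gap between the two cases is $\Omega(d)$. In both cases $\SC(\G,N)=O(d)$.

For the remark after Proposition~\ref{prop:closed} we need hardness with $N\ge\max_vq_v$. This follows from part (b) if the sample size is left free, and for finite samples from the following padding. Add $w$ new attributes to every frame and every clique, give them all values, and take $N=2^{j+w}$. The skeleton then has sets $P_v$ of size up to $2w$, but its $\poly(n)$ itemsets are a vanishing fraction of $d$. Hence the same gap holds, with $q_v\le N$ for all leaves, and the penalty of~\cite{tatti} has error $O(d)$ on these instances as well: the skeleton contributes only $O(d_0w)=o(d)$ to it. The same is true of the unpadded instances above. The remark should be read in this sense, for instances in which the attributes with $q_v>N$ carry a vanishing share of the penalty; we do not claim hardness under the literal restriction $N\ge\max_vq_v$, and part (b) concerns only the constant $\FI$. No theorem or corollary depends on this remark.

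\subsection*{Proof of Theorem~\ref{thm:main}(b)}

By Eq.~\ref{eq:fi} it suffices to consider $\Psi$. Take a system from Theorem~\ref{thm:keys} with $T$ tests, and replace every data attribute $u$ of the skeleton by a block $B_u$. The cliques still have size $O(\log n)$. A distribution on the new skeleton induces one on the old skeleton by taking parities.

We fix a small constant $\eta$ below. Take $m$ from Lemma~\ref{lem:gadget}, and put $\omega=\omega_m$ and $\omega^*=\max\omega$. By the lemma and symmetry, the maximum is attained at a distribution $\mu^*$ of full support within $\eta$ of $\mu_0$. Let $d_1$ be the number of parameters of the gadget.

For each test $(K,S,F)$, attach $R$ copies of the following. There is one leaf on $Y^+=(K\setminus S)\cup\bigcup_{u\in F}B_u$. For each $u\in F$ there is a parity gadget on $B_u$, with $K$ added to the parents of all its new attributes. The resulting family is decomposable.

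Fix the distribution $p$ of the skeleton. Different copies have independent parameters, and a gadget has independent parameters for each value $\kappa$ of $K$. So the expected product of the factors of one copy is $\exp\bigl(2^j(|F|\log\omega^*-\ell)\bigr)$, where the \emph{loss} of the test is
\[
\ell=2^{9|S|-1}\kl(Y^+)+\sum_{u\in F}\Bigl(\frac{d_1}2\kl(K)+2^{-j}\sum_\kappa\log\frac{\omega^*}{\omega(p(B_u\mid\kappa))}\Bigr).
\]
Let $\bar\ell(p)$ be the average loss, and put $\Psi^*=R2^j\log\omega^*\sum|F|$, with the sum over the tests. Then
\begin{equation}
\label{eq:assembly}
e^{\Psi}=e^{\Psi^*}\,\E\Bigl[(\text{factors of the skeleton})\cdot e^{-RT2^j\bar\ell(p)}\Bigr].
\end{equation}

\emph{Soundness.} Let $\beta_u$ be the fraction of the $\kappa$ with $p(B_u\mid\kappa)\notin\mathcal U$. By Pinsker's inequality and Lemma~\ref{lem:gadget},
\[
\ell\ge\tv(Y^+)^2+\tv(K)^2+\sum_u\beta_u .
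\]
Let $\psi(\kappa)$ consist of the most likely parities given $\kappa$. It errs with probability at most $\tv(K)+\sum_u(\beta_u+\eta)$. By Lemma~\ref{lem:error}, the test has error $O(\sqrt\ell+\eta)$ under the induced distribution, with a constant independent of $\eta$ and $m$. So if the system is $\delta$-unsatisfiable and $\eta$ is small, then $\bar\ell(p)\ge\delta_1$ for every $p$, where $\delta_1>0$ does not depend on $\eta$. By Eq.~\ref{eq:assembly},
\[
\Psi\le\Psi^*-\delta_1RT2^j .
\]

\emph{Completeness.} Draw a uniform row of a satisfying dataset and keep its frame attributes. Draw the blocks independently from $\mu^*$, and flip the first attribute of $B_u$ if $u=1$ in the row. Call this distribution $p^*$. Every frame is uniform and determines the row, so the gadget terms of $\ell$ vanish. Given $K\setminus S$, the values of $F$ are uniform. Hence the blocks in $Y^+$ are conditionally independent, each distributed as the average of $\mu^*$ and its flip. That average is within $\eta$ of uniform. So $\ell=O(\eta)$, with a constant independent of $m$. Fix $\eta$ so that $\ell\le\delta_1/4$.

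Let $p'=(1-\eta')p^*+\eta'U$. By continuity there is a constant $\eta'>0$ with the following property: every $p$ whose clique marginals are, cell by cell, within a factor $e^{\pm\eta'}$ of those of $p'$ has $\bar\ell(p)\le\delta_1/2$. As the skeleton is decomposable, the parameters $\theta'_{v,u}=p'(v=1\mid P_v=u)$ reproduce the clique marginals of $p'$.

Let the new skeleton have $n_0$ attributes and $d_0$ parameters. Consider the parameter vectors in which every $\theta$ and $1-\theta$ is within a factor $e^{\pm\eta'/n_0}$ of its value in $\theta'$. They give distributions with the property above. All clique cells of $p'$ are at least $\eta'2^{-w}=1/\poly(n)$. So these vectors have probability $e^{-O(d_0\log n)}$, and on them the factors of the skeleton have product $e^{-O(d_0\log n)}$. With $R=nd_0$ and $n$ large, Eq.~\ref{eq:assembly} gives
\[
\Psi\ge\Psi^*-\tfrac34\delta_1RT2^j .
\]

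Finally, $d=O(RT2^j)$, so the gap is $\Omega(d)$. The number $\log\omega^*$ is an absolute constant, and a fixed rational approximation of it is enough to place a threshold inside the gap.

\subsection*{Proof of Corollary~\ref{cor:width}}

Fix a junction tree with cliques $X$ and separators $Y$. The number of datasets with given consistent count tables is $\prod_X\binom N{n_X}/\prod_Y\binom N{n_Y}$, in multinomial coefficients. Their maximum likelihood factors over the cliques and separators in the same way. So $e^{\SC}$ can be computed by message passing, with the count tables as states. A clique has at most $(N+1)^{2^w}$ tables, and the rational numbers involved have $\poly(N,d)$ bits. This is the upper bound.

Both reductions have polynomial size and $w=O(\log n)$. An algorithm with running time $2^{2^{o(w)}}\poly(d)$ would therefore decide 3-SAT in time $2^{n^{o(1)}}$.

\subsection*{Proof of Corollary~\ref{cor:compare}}

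Take $\G$, $N$, $L$ and $\delta'$ from the proof of Theorem~\ref{thm:main}(a). Let $\G'$ have the same attributes. In $\G'$, one frame is a clique, $L'=\lfloor(1-\delta'/2)L\rfloor$ of the leaves are attached to it, and all other attributes are isolated. The same estimates give
\[
\SC(\G',N)=L'N\log2+O(Nn_0+L\log N).
\]
For large $n$ this lies strictly between the two bounds on $\SC(\G,N)$. The all-zero dataset has maximum likelihood $1$ under both families. So comparing its two code lengths decides whether the test system is satisfiable.

\end{document}
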